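\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OK}{\mathrm{OK}}
\allowdisplaybreaks

\begin{document}

\title{Approaching the Optimal Code Size of a DNA Storage Channel with Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the multi-draw DNA storage channel with erasures, each of $M$ binary strings of length $\beta\log M$ is read a random number of times with erasure probability $p\in(0,1)$, and the reads are shuffled. Levick, Heckel and Shomorony showed that, for $\beta>2/(1-p)^2$, a random subset of a linear code achieves the capacity. We consider codes that are themselves linear, and compare them with the best unrestricted code at a fixed average error probability. Let $\gamma=-\beta\log(1-\frac12(1-p)^2)$, and suppose that the number of reads has finite mean. For $\gamma>1$, which includes the earlier regime, we determine the number of bits that either kind of code can store, up to $O(M^{(2-\gamma)^+}\log^5M)$. For $\gamma>2$ and large $M$, we show that the best linear code is within three bits of the best code. Under the maximal error criterion, linear codes cannot achieve rates above $1/2$. We show that they reach this limit when every string is read and $p+1/\beta\le1/2$.
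\end{abstract}

\begin{IEEEkeywords}
DNA storage, linear codes, optimal code size, maximal error probability
\end{IEEEkeywords}

\section{Introduction}

A DNA archive keeps its data in an unordered pool of short molecules. The sequencer sees some molecules several times and others not at all, and each observation is noisy. The usual model has $M$ input strings of length $L\approx\beta\log M$. Each string is drawn $Q$ times, where $\Pr(Q=n)=q_n$. The copies are corrupted independently and delivered in random order.

Levick, Heckel and Shomorony~\cite{lhs} studied this model when the noise is a binary erasure channel (BEC) with parameter $p$. Their main theorem says that, for $\beta>2/(1-p)^2$, the capacity is
\begin{equation}\label{eq:cap}
C=(1-q_0)\left(\E[1-p^Q\mid Q\ge1]-1/\beta\right),
\end{equation}
and that a \emph{linear coding scheme} achieves it. Such a scheme is a subset of a linear code. The subset used in~\cite{lhs} is sparse and random, so the codebook is not linear. Moreover, a capacity theorem compares a code with the optimum only up to $o(M\log M)$ bits.

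We strengthen the theorem in both respects. Our codebooks are subspaces of $\F_2^{ML}$. In a regime that contains $\beta>2/(1-p)^2$, we show that they are optimal up to $M^{1-\Omega(1)}$ bits. In a regime that contains $\beta\ge 2.78/(1-p)^2$, we show that for large $M$ they are optimal up to \emph{three bits}, out of $\Theta(M\log M)$. These statements concern a fixed average error probability and assume $\E[Q]<\infty$. Most of the work is in a converse that is accurate to a constant number of bits for arbitrary codes.

The shuffle is not an additive noise, so the codewords of a linear code need not be equally reliable. Under the maximal error criterion, linear coding schemes still achieve \eqref{eq:cap}, but we show that linear codes cannot exceed rate $1/2$. We also construct linear codes that reach $1/2$ when $q_0=0$ and $p+1/\beta\le1/2$.

\subsection{Related literature}

The capacity of the noiseless model was found in~\cite{hsrt}. Single draws with substitutions and with erasures were treated in~\cite{sh} and~\cite{shin}, for sufficiently low noise. These converses rest on a trade-off that we also use: similar input strings lose less to the shuffle, but they make the output more compressible. Multiple draws through general memoryless channels were studied in~\cite{lenz,wm}, synthesis noise was added in~\cite{goyal}, and low-complexity codes were given in~\cite{geno}. Recently, Liu and Raviv~\cite{lr} found the capacity of the single-draw channel with binary symmetric noise for all parameters. These capacity results determine the leading term of the number of stored bits. A finite-length achievability bound for a DNA channel with insertions and deletions appears in~\cite{maarouf}.

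We take the consistency graph and the exponent $\gamma$ from~\cite{shin,lhs}. A genie that reveals the clusters is used in~\cite{lhs,lenz}. Conditioning on the erasure pattern to obtain sharp bounds follows the treatment of the ordinary BEC in~\cite{ppv}. Our bound of $1/2$ is an analogue of the half-Singleton bound for insertions and deletions~\cite{cghl}, and Reed--Solomon codes that tolerate permutations were studied in~\cite{con}. Other borrowed techniques are credited where they are used.

\section{Main Results}

Logarithms are in base $2$, and $[M]=\{1,\dots,M\}$. The input $x=(x_1,\dots,x_M)$ consists of binary strings of length $L=\lceil\beta\log M\rceil$. String $i$ is drawn $N_i$ times, where the $N_i$ are independent copies of $Q$. Each copy passes through an independent BEC$(p)$ and becomes a \emph{read}. The output $Y$ is the list of all reads in uniformly random order. Throughout,
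\[
0<p<1,\qquad q_0<1,\qquad \E[Q]<\infty,\qquad \gamma:=-\beta\log\left(1-\tfrac12(1-p)^2\right).
\]
For $\epsilon\in(0,1)$, let $A^*$ be the largest size of a code with average error probability at most $\epsilon$. Let $k^*$ be the largest dimension of a subspace of $\F_2^{ML}$ that is such a code. We let $M\to\infty$ with $p,\beta,Q,\epsilon$ fixed, and implied constants may depend on them.

Let $K$ be the number of strings drawn at least once. Let $T_i$ be the number of positions of $x_i$ that are unerased in at least one read. Given $N_i$, it is Binomial$(L,1-p^{N_i})$. The central quantity is
\begin{equation}\label{eq:S}
S=\sum_{i=1}^M T_i-\log\frac{M!}{(M-K)!},
\end{equation}
the number of bits seen minus the cost of locating the drawn strings. Its law does not depend on the input. It is approximately normal with mean $\mu$ and variance $\sigma^2$, where
\begin{align*}
\mu&=M\left[L(1-\E[p^Q])-(1-q_0)\log(M/e)+q_0\log q_0\right],\\
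\sigma^2&=M\operatorname{Var}(\xi_1),\qquad
\xi_i=\begin{cases}T_i-\log M,&N_i\ge1,\\ \log q_0,&N_i=0,\end{cases}
\end{align*}
and $0\log0=0$. Since $|\xi_i|=O(L)$ and $\operatorname{Var}(\xi_1)\ge L\,\E[p^Q(1-p^Q)]$, we have $\sigma=\Omega(\sqrt{ML})$ and $\sigma=O(L\sqrt M)$. Let $\Phi$ be the standard normal distribution function, and put
\[
\tau=\min\{t:\Pr(S\le t)\ge\epsilon\},\qquad \Delta=M^{(2-\gamma)^+}\log^5M .
\]

\begin{theorem}\label{th:main}
Fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\gamma>1$, then both $k^*$ and $\log A^*$ equal $\mu+\sigma\Phi^{-1}(\epsilon)+O(\Delta)$.
\item[(b)] If $\gamma>2$, then for all sufficiently large $M$,
\[
\log A^*-k^*<3\qquad\text{and}\qquad \tau-2<k^*\le\log A^*\le\tau+3 .
\]
\end{enumerate}
\end{theorem}

We have $\beta(1-p)^2/(2\ln2)<\gamma\le\beta(1-p)^2$. Hence $\beta>2/(1-p)^2$ implies $\gamma>1$, and $\beta\ge2.78/(1-p)^2$ implies $\gamma>2$. For $\gamma>1$, the ratio $\mu/(ML)$ tends to the expression in \eqref{eq:cap}, which lies in $(0,1)$. Part (a) therefore recovers the theorem of~\cite{lhs}, whose proof uses $\E[Q^2]<\infty$, with linear codes in place of linear coding schemes. For $\gamma>3/2$ we have $\Delta=o(\sigma)$, so the Gaussian term is resolved as well.

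Let $C_{\rm lin}^{\max}$ be the supremum of the rates achieved by linear codes with vanishing \emph{maximal} error probability. Let $C$ denote the capacity of the channel.

\begin{theorem}\label{th:max}
If $1-p>1/\beta$, then
\[
(1-q_0)\min\left\{1-p-\tfrac1\beta,\tfrac12\right\}\le C_{\rm lin}^{\max}\le\min\left\{C,\tfrac12\right\}.
\]
In particular, $C_{\rm lin}^{\max}=1/2$ if $q_0=0$ and $p+1/\beta\le1/2$. Also, $C_{\rm lin}^{\max}=\min\{C,1/2\}$ if $q_1=1$ and $\gamma>1$.
\end{theorem}

For example, take $q_1=1$, $p=0.01$ and $\beta=5$, so that $C=0.79$ and $\gamma>2$. Linearity then costs fewer than three bits under average error, and it lowers the rate from $0.79$ to $0.5$ under maximal error. Linear coding schemes suffer no such loss, because one may discard the worse half of their codewords.

A change of one bit in the code size moves the error probability by about $1/\sigma$. To prove Theorem~\ref{th:main}(b), we must therefore control probabilities up to $o(1/\sigma)$. Note that $1/M=o(1/\sigma)$. Fix a partition of $[M]$ into sets $B_1,B_2,B_3$, each of size at least $M/4$. Any pair of indices lies outside one of these sets. We say that an event or a random variable \emph{avoids} $B_l$ if it is determined by the input and by the channel randomness of the strings outside $B_l$.

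\begin{lemma}\label{lm:llt}
The following hold uniformly in $t$ and in the input distribution.
\begin{enumerate}
\item[(a)] $\Pr(S<t)=\Phi(\frac{t-\mu}{\sigma})+O(L/\sigma)$, and $\Pr(t\le S<t+1)=\frac1\sigma\Phi'(\frac{t-\mu}{\sigma})+o(1/\sigma)$.
\item[(b)] If the event $F$ avoids some $B_l$, then
\[
\Pr(F,\ t\le S<t+1)=O\left(\Pr(F)/\sigma+M^{-3}\right).
\]
If also $\Pr(F)=\Omega(1)$ and $t=\mu+O(\sigma)$, this probability is $\Omega(1/\sigma)$.
\item[(c)] Let $\chi$ be a fixed function with $|\chi(s)|=O(2^{-|s|})$ and $\sum_{j\in\mathbb Z}\chi(\theta+j)\ge\delta>0$ for all $\theta$. Then $\E[\chi(S-t)]\ge \delta\Pr(t\le S<t+1)-O(1/M)$.
\end{enumerate}
\end{lemma}

Lemmas~\ref{lm:llt}--\ref{lm:amb} are proved in the appendices.

\section{Achievability via Linear Codes}

Two strings with erasures are \emph{consistent} if they agree wherever both are unerased. The reads of one input string form its \emph{cluster}. Merging their unerased bits gives its \emph{consensus}. Let $\hat Y$ be the multiset of the $K$ consensus strings.

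Consider any list or multiset $\hat y$ of at most $M$ strings with erasures. Define $S(\hat y)$ by \eqref{eq:S}, using its number of strings and its number of unerased bits. Let $m(x,\hat y)$ be the number of injections that send each entry of $\hat y$ to an index $i\in[M]$ such that the entry is consistent with $x_i$. For a uniformly random input $X'$, summing over injections gives
\begin{equation}\label{eq:mean}
\E[m(X',\hat y)]=2^{-S(\hat y)} .
\end{equation}

The decoder does not observe $\hat Y$. Say that two input strings \emph{collide} if a read of one is consistent with a read of the other. For a uniform input, a given pair collides with probability at most
\begin{equation}\label{eq:collide}
\E[Q]^2\left(1-\tfrac12(1-p)^2\right)^L\le\E[Q]^2M^{-\gamma}.
\end{equation}
The \emph{consistency graph} joins each pair of consistent reads. If there is no collision, its connected components are the clusters, so $\hat Y$ can be computed from $Y$. The next lemma limits the damage in the remaining cases.

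\begin{lemma}\label{lm:list}
Let $\gamma>1$ and let the input be uniform. There is a list of $2^{o(\Delta)}$ multisets, determined by $Y$, that contains $\hat Y$ with probability $1-O(1/M)$.
\end{lemma}

Write $P_s$ for the average probability of correct decoding, and let $\psi(t)=1/(1+2^{-t})$.

\begin{proposition}\label{pr:ach}
Let $\gamma>1$, and let $k$ be an integer with $\log M\le k\le ML-\log M$. Some linear code of dimension $k$ has
\begin{equation}\label{eq:ach1}
P_s\ge\Pr(S\ge k+2\Delta)-O(1/M).
\end{equation}
If $\gamma>2$, it also has
\begin{equation}\label{eq:ach2}
P_s\ge\E[\psi(S-k)]-o(1/\sigma).
\end{equation}
\end{proposition}

\begin{proof}
We assign weights $\rho(\hat y\mid Y)$, of total at most $1$, to multisets of size at most $M$. If the consistency graph is a disjoint union of at most $M$ cliques, give weight $1-1/M$ to the multiset of their consensus strings. Spread a further weight $1/M$ evenly over the list of Lemma~\ref{lm:list}. For a uniform input, $\rho:=\rho(\hat Y\mid Y)$ is at least $1-1/M$ when there is no collision. It is at least $2^{-\Delta}$ with probability $1-O(1/M)$.

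Give each word $x$ the score
\[
s(x)=\sum_{\hat y}\rho(\hat y\mid Y)\,2^{S(\hat y)}\,m(x,\hat y).
\]
The transmitted word has score at least $\rho2^S$. By \eqref{eq:mean}, an independent uniform word has expected score at most $1$.

Let $\mathbf G$ be a uniformly random $ML\times k$ binary matrix, and encode every $\mathbf t\in\F_2^k$ as $\mathbf{Gt}$. Following the method of~\cite{yag}, the decoder picks a nonzero message with probability proportional to the score of its codeword. For distinct nonzero $\mathbf t,\mathbf t'$, the words $\mathbf{Gt}$ and $\mathbf{Gt}'$ are independent and uniform. Suppose that a nonzero message is sent, and condition on its codeword $X$ and on the channel randomness. The competing scores have expected sum at most $2^k$. By Jensen's inequality, the decoder succeeds with probability at least $s(X)/(s(X)+2^k)$.

The zero message has probability $2^{-k}$, and $\mathbf G$ has rank less than $k$ with probability at most $2^{k-ML}$. Hence some $\mathbf G$ of full rank has
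\[
P_s\ge\E[\psi(S+\log\rho-k)]-2/M,
\]
where the expectation is for a uniform input. Maximum-likelihood decoding does at least as well. This implies \eqref{eq:ach1}.

Now let $\gamma>2$, so that $\Delta=\log^5M$. Dropping $\log\rho$ from the expectation changes it by at most
\[
\Pr(\text{some pair collides},\ |S-k|\le2\Delta)+O(1/M).
\]
Any collision takes place outside some $B_l$. By \eqref{eq:collide} and Lemma~\ref{lm:llt}(b), the first term is $O(\Delta M^{2-\gamma}/\sigma+\Delta M^{-3})=o(1/\sigma)$. This proves \eqref{eq:ach2}.
\end{proof}

\section{Converse}

\subsection{Ambiguous placements are visible in the output}

A genie gives the decoder $\tilde Y$, the list of consensus strings in uniformly random order. This can only help. Indeed, given the unerased set of a consensus, the number of reads and their erasure patterns have a law that does not depend on $x$, so $Y$ can be simulated from $\tilde Y$.

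We generate $\tilde Y$ as follows. Every index $i$, drawn or not, receives an independent set $U_i\subseteq[L]$, distributed as the unerased set of a consensus given $Q\ge1$. Let $y_i$ be $x_i$ with the positions outside $U_i$ erased. Independently, each $i$ belongs to a set $D$ with probability $1-q_0$. The output lists the strings $y_i$, $i\in D$, in random order.

Let $\mathcal U$ be the list of unerased sets in $\tilde Y$. It determines $S$, and its law does not depend on $x$. Let $P_x$ be the law of $\tilde Y$ for input $x$, and let $P^\circ$ be its law for a uniform input. Under $P^\circ$ and given $\mathcal U$, all unerased bits are independent and uniform. Given $K$, the sources of the output strings form a uniformly random injection. Therefore
\begin{equation}\label{eq:lik}
P_x(\tilde y\mid\mathcal U)=2^{S}\,m(x,\tilde y)\,P^\circ(\tilde y\mid\mathcal U).
\end{equation}

If $m$ never exceeded $1$, this would act as an erasure channel delivering $S$ bits. However, a codeword with similar strings can make $m$ very large. We will bound $m$ in terms of a weight that depends on the output alone and has small mean under $P^\circ$.

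Put $h(U)=(\frac{1+p}2)^{|U|}$. Each $U_i$ can be coupled to contain the unerased set of a single read. Thus, for any fixed $U$,
\begin{equation}\label{eq:h}
\E\big[2^{-|U\cap U_i|}\big]\le h(U),\qquad \E[h(U_i)]\le\left(p+(1-p)\tfrac{1+p}2\right)^L\le M^{-\gamma}.
\end{equation}
Call $i$ and $y_i$ \emph{long} if $h(U_i)\le1/M$, and \emph{short} otherwise. Let $Z$ be the number of short indices in $[M]$, and put $z=\lceil M^{(2-\gamma)^+}\log^2M\rceil$. By Markov's inequality, each index is short with probability at most $M^{1-\gamma}$. Hence
\begin{equation}\label{eq:short}
\Pr(Z>0)\le M^{2-\gamma},\qquad \Pr(Z\ge z)\le M^{(2-\gamma)z}/z!=O(1/M).
\end{equation}

The \emph{output graph} has the entries of $\tilde Y$ as its vertices. Two entries are adjacent if they are both long and are consistent. Let $d_j$ be the degree of entry $j$. For a constant $c\ge1$, define
\[
w(\tilde Y)=\prod_{j:\,d_j\ge1}c\,(1+d_j),\qquad
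\Theta=\sum_{\substack{\{i,i'\}\subseteq D,\ i\ne i'\\ i,\,i'\text{ long}}}2^{-|U_i\cap U_{i'}|}.
\]
Note that $\Theta$ is a function of $\mathcal U$.

\begin{lemma}\label{lm:weight}
We have $\E^\circ[w\mid\mathcal U]\le\exp(4e^2c^2\Theta)$. Moreover, $\E[\Theta]\le M^{2-\gamma}$, and $\Theta=O(z)$ with probability at least $1-1/M$.
\end{lemma}

Let $F_l$ be the event that the output graph has an edge between two entries whose sources lie outside $B_l$. This event avoids $B_l$.

\begin{lemma}\label{lm:amb}
Let $\lambda=1-\sqrt{q_0}$ and $c=2^{1+24/\lambda}$. For any distribution of the input $X$, there are random variables $\Xi_l\ge0$, with $\Xi_l$ avoiding $B_l$, such that
\[
W:=\log\frac{m(X,\tilde Y)}{w(\tilde Y)}\le2(\Xi_1+\Xi_2+\Xi_3)+2Z\log(M+1)
\]
and $\Pr(\Xi_l>t)\le2\min\{\Pr(F_l)/\lambda,\ e^{-\lambda t/4}\}$ for all $t\ge0$.
\end{lemma}

We use this value of $c$ from now on.

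\subsection{The bound on the success probability}

A codeword can still gain a few bits when an output string is consistent with an input string that was not drawn. If this happens with noticeable probability, then so does an edge in the output graph, and an edge costs $\Omega(\log M)$ bits. The second half of the next proof shows that the cost outweighs the gain.

\begin{proposition}\label{pr:conv}
Let $\gamma>1$. Any code with $2^a$ codewords has
\begin{equation}\label{eq:conv1}
P_s\le\Pr(S\ge a-\Delta)+O(1/M).
\end{equation}
If $\gamma>2$, any sequence of codes with $a=\mu+O(\sigma)$ has
\begin{equation}\label{eq:conv2}
P_s\le\E\big[\min\{1,2^{S-a}\}\big]+o(1/\sigma).
\end{equation}
\end{proposition}

\begin{proof}
Let $X$ be a uniformly chosen codeword. Let $\OK$ be the event that an optimal deterministic decoder for $\tilde Y$ is correct, so that $P_s\le\Pr(\OK)$. The decoding regions are disjoint. Hence \eqref{eq:lik} gives, for any $t$ and any set $\mathcal O$ of outputs,
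\begin{equation}\label{eq:count}
\Pr(\OK,\ W\le t,\ \tilde Y\in\mathcal O\mid\mathcal U)\le2^{S+t-a}\,\E^\circ[w\one_{\mathcal O}\mid\mathcal U].
\end{equation}
By \eqref{eq:short} and Lemmas~\ref{lm:weight} and~\ref{lm:amb}, with probability $1-O(1/M)$ we have both $W\le\Delta/3$ and $\E^\circ[w\mid\mathcal U]\le2^{\Delta/3}$. Taking $t=\Delta/3$ and all outputs in \eqref{eq:count}, we obtain
\begin{equation}\label{eq:far}
\Pr(\OK,\ S<a-\Delta)=O(1/M).
\end{equation}
This proves \eqref{eq:conv1}.

Now let $\gamma>2$, and put $\zeta=(\gamma-2)/2$ and $\kappa=\max_l\Pr(F_l)$. Define the events
\[
\mathcal G=\{Z=0,\ \Theta\le M^{-\zeta}\},\qquad I_j=\{a+j\le S<a+j+1\}\quad(j\in\mathbb Z),
\]
and let $F$ be the event that the output graph has an edge.

If $\mathcal G$ fails, then for some $l$ either there is a short index outside $B_l$, or the pairs outside $B_l$ contribute more than $M^{-\zeta}/3$ to $\Theta$. This event avoids $B_l$. It has probability $O(M^{-\zeta})$, by \eqref{eq:short} and Markov's inequality. Lemma~\ref{lm:llt}(b) therefore gives
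\begin{equation}\label{eq:bad}
\Pr(\mathcal G^c,\ |S-a|\le\Delta+1)=o(1/\sigma).
\end{equation}
On $\mathcal G$, the inequality $W>t$ forces $\Xi_l>t/6$ for some $l$. By Lemmas~\ref{lm:llt}(b) and~\ref{lm:amb},
\begin{equation}\label{eq:tail}
\Pr(\mathcal G,\ W>t,\ I_j)=O\left(\min\{\kappa,e^{-\lambda t/24}\}/\sigma+M^{-3}\right)\qquad(t\ge0).
\end{equation}
Also, $w\one_F\le2(w-1)$, since $w=1$ outside $F$ and $w\ge2$ on $F$. So whenever $\Theta\le M^{-\zeta}$, Lemma~\ref{lm:weight} gives
\begin{equation}\label{eq:norm}
\E^\circ[w\mid\mathcal U]=1+O(M^{-\zeta}),\qquad \E^\circ[w\one_F\mid\mathcal U]=O(M^{-\zeta}).
\end{equation}

\emph{Outputs with $S<a$.} Fix an integer $J\ge1$. We bound $\Pr(\OK,\mathcal G,I_j)$ using \eqref{eq:count}, \eqref{eq:tail} and \eqref{eq:norm}, together with $\Pr(I_j)=O(1/\sigma)$. For $-J\le j<0$, the choice $t=0$ gives the bound
\[
\E[2^{S-a}\one_{I_j}]+O(\kappa/\sigma)+o(1/\sigma).
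\]
For $-\Delta-1\le j<-J$, the choice $t=|j|/2$ gives $O(e^{-\lambda|j|/48}/\sigma+M^{-3})$. Summing over $j$ and adding \eqref{eq:far} and \eqref{eq:bad}, we get
\begin{equation}\label{eq:below}
\Pr(\OK,\ S<a)\le\E[2^{S-a}\one_{\{S<a\}}]+\frac{c_1(J\kappa+e^{-\lambda J/48})+o(1)}{\sigma},
\end{equation}
where the constant $c_1$ does not depend on $J$.

\emph{Outputs with $S\ge a$.} Fix an integer $J'\ge1$, and let $0\le j<J'$. Apply \eqref{eq:count} with $\mathcal O=F$ and $t=\frac\zeta2\log M$. With \eqref{eq:bad}--\eqref{eq:norm}, this gives $\Pr(\OK,F,I_j)=o(1/\sigma)$. Consequently,
\begin{equation}\label{eq:above}
\Pr(\OK,\ S\ge a)\le\Pr(S\ge a)-\sum_{j=0}^{J'-1}\Pr(F,I_j)+o(1/\sigma).
\end{equation}

Suppose that \eqref{eq:conv2} fails. Pass to a subsequence on which $\sigma(P_s-\E[\min\{1,2^{S-a}\}])$ stays above a positive constant and $\kappa$ converges. If $\kappa\to0$, adding \eqref{eq:below} and \eqref{eq:above} gives a contradiction for large $J$. Otherwise, since $F_l\subseteq F$, Lemma~\ref{lm:llt}(b) gives a constant $c_2>0$ such that $\Pr(F,I_j)\ge c_2/\sigma$ for each fixed $j$ and all large $M$. Taking $J=1$ and $J'>2c_1/c_2$ again gives a contradiction.
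\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

Write $t_\epsilon=\mu+\sigma\Phi^{-1}(\epsilon)$. Moving $t$ from $t_\epsilon$ by $\Delta$ changes $\Phi((t-\mu)/\sigma)$ by $\Omega(\min\{1,\Delta/\sigma\})$, which dominates $L/\sigma+1/M$. By Lemma~\ref{lm:llt}(a), \eqref{eq:ach1} and \eqref{eq:conv1}, for large $M$,
\[
\lfloor t_\epsilon-3\Delta\rfloor\le k^*\le\log A^*\le t_\epsilon+2\Delta .
\]
The dimension on the left is allowed in Proposition~\ref{pr:ach}, because its ratio to $ML$ has a limit in $(0,1)$. This proves (a).

For (b), let $a=\log A^*$. By (a) and Lemma~\ref{lm:llt}(a), both $a$ and $\tau$ are within $O(\Delta)=o(\sigma)$ of $t_\epsilon$. Put $g=\Phi'(\Phi^{-1}(\epsilon))/\sigma$. Then $\Pr(t\le S<t+1)$ is $O(g)$ for all $t$, and it is $(1+o(1))g$ for $t=t_\epsilon+O(\Delta)$. Define
\[
f(\theta)=\sum_{j\in\mathbb Z}\left(\psi(\theta+j)-\one_{\{j\ge0\}}\right).
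\]
This function is continuous and strictly increasing. The identity $\psi(t)+\psi(-t)=1$ gives $f(0)=-1/2$ and $f(1/2)=0$.

Let $\chi(t)=\psi(t+2)-\min\{1,2^t\}$, so that $|\chi(t)|=O(2^{-|t|})$. For $0\le\theta\le1$,
\[
\sum_{j\in\mathbb Z}\chi(\theta+j)=f(\theta)+2-2^\theta .
\]
This is at least $3/2-\sqrt2$ for $\theta\le1/2$, and at least $f(\theta)>0$ for $\theta>1/2$. By continuity, it has a positive minimum. Lemma~\ref{lm:llt}(c) and \eqref{eq:conv2} now give
\[
\E[\psi(S-a+2)]\ge\E[\min\{1,2^{S-a}\}]+\Omega(g)\ge1-\epsilon+\Omega(g).
\]
By \eqref{eq:ach2}, it follows that $k^*\ge\lfloor a\rfloor-2>a-3$.

It remains to compare with $\tau$, which satisfies $\Pr(S>\tau)\le1-\epsilon\le\Pr(S\ge\tau)$. For $k=\lfloor\tau\rfloor-1$ we have $\Pr(S\ge k)\ge1-\epsilon+(1-o(1))g$. Therefore
\[
\E[\psi(S-k)]\ge\E[\psi(\lfloor S\rfloor-k)]=\Pr(S\ge k)+(f(0)+o(1))g\ge1-\epsilon+(\tfrac12-o(1))g,
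\]
and \eqref{eq:ach2} gives $k^*\ge k>\tau-2$. Finally, suppose that $a>\tau+3$. Then $\Pr(S\ge a)\le1-\epsilon-(3-o(1))g$, while $\E[2^{S-a}\one_{\{S<a\}}]\le(2+o(1))g$. For large $M$, this contradicts \eqref{eq:conv2}. \hfill$\square$

\section{Maximal Error Probability}

We now prove the two bounds in Theorem~\ref{th:max}. The special cases follow from them, using $C=1-p-1/\beta$ for $q_1=1$ and $\gamma>1$, which is given by Theorem~\ref{th:main}(a).

\subsection{Upper bound}

Clearly $C_{\rm lin}^{\max}\le C$. Let $V$ be a linear code of dimension $k$ with maximal error probability below $1/2$. Let $\Pi$ be the cyclic shift of the $M$ strings. The inputs $x$ and $\Pi x$ have the same output law, so if both lie in $V$, they are equal. Hence $V\cap\Pi^{-1}V$ consists of fixed points of $\Pi$. The intersection has dimension at least $2k-ML$, and the fixed points form a space of dimension $L$. Thus $k\le(M+1)L/2$.

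\subsection{Lower bound}

A linear code cannot attach a constant index to each string. Instead, we let string $i$ carry a pair $(u,\alpha_iu)$ of field elements, whose ratio identifies $i$ whenever $u\ne0$. These pairs form a partial spread, a classical object that is also used in network coding~\cite{spread}. To protect every codeword against noise, we use a variant of the linear independence argument of Zyablov and Pinsker~\cite{zp}.

\begin{lemma}\label{lm:zp}
Let $\mathbf A:\mathcal V\to\mathcal V'$ be a uniformly random linear map between finite binary vector spaces. Let $(\mathcal L,\mathcal N)$ be a random pair of subsets of $\mathcal V$ and $\mathcal V'$, independent of $\mathbf A$, that always satisfies $|\mathcal L||\mathcal N|\le\theta|\mathcal V'|$. Fix $\delta>0$ and an integer $t\ge1$. Except with probability at most $(\theta/\delta)^t$ over $\mathbf A$, there is a subspace $\Sigma\subseteq\mathcal V$ of dimension less than $t$ such that
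\[
\Pr\left(\mathcal L\cap\mathbf A^{-1}\mathcal N\not\subseteq\Sigma\mid\mathbf A\right)\le\delta .
\]
\end{lemma}

\begin{proof}
Take $t$ independent copies $(\mathcal L_j,\mathcal N_j)$ of the pair. Consider the event that there are linearly independent vectors $v_j\in\mathcal L_j$ with $\mathbf Av_j\in\mathcal N_j$ for all $j$. Linearly independent vectors have independent uniform images, so this event has probability at most $\theta^t$. If no $\Sigma$ exists for a given $\mathbf A$, choose the $v_j$ one at a time, each outside the span of the previous ones. This succeeds with conditional probability at least $\delta^t$. Comparing the two bounds proves the lemma.
\end{proof}

Fix $0<r<\min\{1-p-1/\beta,1/2\}$. Take $\eta>0$ with $r+1/\beta+2\eta<1-p$ and $q_0+3\eta<1$. Put $\ell=\lfloor rL\rfloor$, $t=\lceil2/\eta\rceil$ and $\delta=1/L$. Let $\mathbb K$ be the field of degree $\max\{\ell,\lceil\log M\rceil\}$ over $\F_2$. Choose distinct $\alpha_1,\dots,\alpha_M\in\mathbb K$ and an $\ell$-dimensional subspace $\mathbb K_0\subseteq\mathbb K$. The set
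\[
\mathcal S=\{(u,\alpha_iu):u\in\mathbb K_0,\ i\in[M]\}\subseteq\mathbb K_0\times\mathbb K
\]
has at most $2^{(r+1/\beta)L}$ elements.

\emph{Inner code.} Let $\mathbf A:\mathbb K_0\times\mathbb K\to\F_2^L$ be a uniformly random linear map. Its domain has dimension at most $\max\{2r,r+1/\beta\}L+1=(1-\Omega(1))L$. By the Gilbert--Varshamov union bound, with probability $1-o(1)$ every nonzero vector has an image of weight $\Omega(L)$.

For each $\omega\in\mathcal S$, apply Lemma~\ref{lm:zp} with $\mathcal L=\mathcal S-\omega$. Let $\mathcal N$ be the set of words that vanish on the unerased set of a read, and let it be empty if fewer than $(1-p-\eta)L$ positions are unerased. We may take $\theta=2^{-\eta L}$. Since $|\mathcal S|(\theta/\delta)^t\le2^LL^t2^{-2L}\to0$, we can fix an $\mathbf A$ that has the weight property and admits a subspace $\Sigma_\omega$ for every $\omega$. Each of the fewer than $2^t$ nonzero vectors in $\Sigma_\omega$ has its image in $\mathcal N$ with probability at most $p^{\Omega(L)}$. It follows that, with probability $1-o(1)$ uniformly in $\omega$, a read of $\mathbf A\omega$ is consistent with no other word of $\mathbf A\mathcal S$.

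Encode $\mathbf u\in\mathbb K_0^M$ by $x_i=\mathbf A(u_i,\alpha_iu_i)$. This map is $\F_2$-linear and injective. The decoder starts from $\hat{\mathbf u}=0$. Whenever a read is consistent with exactly one word of $\mathbf A\mathcal S$, and this word is $\mathbf A(u,\alpha_iu)$ with $u\ne0$, the decoder sets $\hat u_i=u$. Such an assignment is always correct, and it can come only from a read of string $i$. Thus the $\hat u_i$ are independent, $\hat u_i\in\{u_i,0\}$, and $\Pr(\hat u_i\ne u_i)\le q_0+o(1)$ uniformly in $\mathbf u$ and $i$.

\emph{Outer code.} Weights and distances now count symbols of $\mathbb K_0$. Let $\mathbf H$ be a uniformly random linear map from $\mathbb K_0^M$ to $\lceil(q_0+3\eta)M\ell\rceil$ bits. There are at most $2^{M+\eta M\ell}$ words of weight at most $\eta M$. Hence $\ker\mathbf H$ has minimum distance above $\eta M$ with probability $1-o(1)$.

For each $\mathbf u$, apply Lemma~\ref{lm:zp} to $\mathbf H$, with $\mathcal N=\{0\}$ and with $\mathcal L$ the ball of radius $(q_0+\eta)M$ around $\hat{\mathbf u}$. This ball has at most $2^{M+(q_0+\eta)M\ell}$ elements, so we may take $\theta=2^{-\eta M\ell}$ for large $M$. Since $2^{M\ell}(\theta/\delta)^t\to0$, we can fix an $\mathbf H$ that has the distance property and admits a subspace $\Sigma_{\mathbf u}$ for every $\mathbf u$. Our code is the image of $\ker\mathbf H$. It is linear and has rate at least $(1-q_0-3\eta)r-o(1)$.

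Call a word of $\mathcal L\cap\ker\mathbf H$ a \emph{candidate} if it agrees with every nonzero entry of $\hat{\mathbf u}$. The decoder outputs a candidate of least weight. With probability $1-o(1)$, the stored word $\mathbf u$ is a candidate and all candidates lie in $\Sigma_{\mathbf u}$.

Consider any other $\mathbf u'\in\Sigma_{\mathbf u}\cap\ker\mathbf H$ whose weight is at most that of $\mathbf u$. At least half of the positions where the two words differ lie in the support of $\mathbf u$. For $\mathbf u'$ to be a candidate, $\hat{\mathbf u}$ must vanish at all of those positions. This has probability at most $(q_0+o(1))^{\eta M/2}$. There are fewer than $2^t$ such words $\mathbf u'$, so the error probability tends to $0$ uniformly in $\mathbf u$. Letting $\eta\to0$ and $r\to\min\{1-p-1/\beta,1/2\}$ completes the proof. \hfill$\square$

\section{Discussion}

For $\gamma>2$, the optimal code size of the BEC multi-draw channel is, up to a constant factor, that of an erasure channel that delivers $S$ bits. This is the regime in which the bound $O(M^{2-\gamma})$ on the expected number of collisions tends to zero. For $1<\gamma\le2$, we do not know whether the gap between linear and unrestricted codes stays bounded. Theorem~\ref{th:main} says nothing about $\gamma\le1$.

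The bounds in Theorem~\ref{th:max} do not always meet. For $p+1/\beta\le1/2$ they differ by at most $q_0/2$, and we do not know whether either is tight when $q_0>0$. For higher noise, the construction ignores the benefit of combining reads.

Our decoders are not computationally efficient. The converse also uses a property specific to erasures: two reads that are consistent with the same input string are consistent with each other. Whether linear codes come within a bounded number of bits of the optimum under substitution noise is left open.

\appendices

\section{Proof of Lemma~\ref{lm:llt}}

Let $B$ be one of $B_1,B_2,B_3,[M]$. Let $\mathcal F$ consist of the input and the channel randomness outside $B$. Call a fixed set of indices \emph{balanced} if its number of drawn strings is within $2\sqrt{M\ln M}$ of the mean. By Hoeffding's inequality, this fails with probability $O(M^{-3})$.

Suppose that both $B$ and its complement are balanced. If $q_0>0$, Stirling's formula and a second-order expansion around $q_0M$ give
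\[
\log(M-K)!=(M-K)\log(q_0M)-q_0M\log e+O(L).
\]
If $q_0=0$, then $K=M$. In both cases, $\log M!=M\log(M/e)+O(L)$ yields
\[
S=\mu+\sum_{i=1}^M(\xi_i-\E\xi_i)+O(L).
\]
Put $\mu_{\mathcal F}=\mu+\sum_{i\notin B}(\xi_i-\E\xi_i)$ and $\sigma_B^2=|B|\operatorname{Var}(\xi_1)$, so that $\sigma/2\le\sigma_B\le\sigma$. Condition on a value of $\mathcal F$ for which the complement of $B$ is balanced. Since $\E|\xi_1-\E\xi_1|^3=O(L)\operatorname{Var}(\xi_1)$, the Berry--Esseen theorem gives
\begin{equation}\label{eq:be}
\Pr(S<t\mid\mathcal F)=\Phi\Big(\frac{t-\mu_{\mathcal F}}{\sigma_B}\Big)+O(L/\sigma).
\end{equation}

Next, condition also on $(N_i)_{i\in B}$. Then $S$ is a constant plus a sum of independent Bernoulli variables. Their total variance is $v=L\sum_{i\in B}p^{N_i}(1-p^{N_i})$, which is $\Omega(ML)$ except with probability $e^{-\Omega(M)}$. The characteristic function of the sum has modulus at most $\exp(-2v\theta^2/\pi^2)$ for $|\theta|\le\pi$. By Fourier inversion, consecutive point masses differ by at most
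\begin{equation}\label{eq:smooth}
\frac1{2\pi}\int_{-\pi}^{\pi}|\theta|\,e^{-2v\theta^2/\pi^2}\,d\theta=O(1/v).
\end{equation}
Each interval $[t,t+1)$ contains exactly one point of the lattice that supports $S$. Hence $g_{\mathcal F}(t)=\Pr(t\le S<t+1\mid\mathcal F)$ satisfies $|g_{\mathcal F}(t+1)-g_{\mathcal F}(t)|=O(1/(ML))$. Average $g_{\mathcal F}(t+j)$ over $0\le j<J=\lceil M^{1/4}\rceil$ and apply \eqref{eq:be}. This gives
\begin{equation}\label{eq:local}
g_{\mathcal F}(t)=\frac1{\sigma_B}\Phi'\Big(\frac{t-\mu_{\mathcal F}}{\sigma_B}\Big)+O\Big(\frac J{\sigma^2}+\frac L{J\sigma}+\frac J{ML}\Big),
\end{equation}
and the error term is $o(1/\sigma)$.

Part (a) is \eqref{eq:be} and \eqref{eq:local} with $B=[M]$. For the upper bound in (b), take $B=B_l$ and integrate \eqref{eq:local} over $F$. For the lower bound, Chebyshev's inequality shows that $|\mu_{\mathcal F}-\mu|=O(\sigma)$ on a subset of $F$ of probability at least $\Pr(F)/2$. On the balanced part of this subset, \eqref{eq:local} is $\Omega(1/\sigma)$.

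For (c), condition on all the $N_i$, and let $s_0$ be the lattice point in $[t,t+1)$. Outside the exponentially rare event above, \eqref{eq:smooth} shows that the masses at $s_0+j$ and $s_0$ differ by $O(|j|/M)$. The conditional mean of $\chi(S-t)$ is therefore the mass at $s_0$ times $\sum_j\chi(s_0-t+j)$, up to $O(1/M)$. Averaging over the $N_i$ proves (c). \hfill$\square$

\section{Proof of Lemma~\ref{lm:list}}

Recall that $z=\lceil M^{(2-\gamma)^+}\log^2M\rceil$. Disjoint pairs collide independently. By \eqref{eq:collide}, the probability that there are $z$ disjoint colliding pairs is at most $(\E[Q]^2M^{2-\gamma})^z/z!=O(1/M)$. Otherwise, a maximal family of disjoint colliding pairs gives a set $I$ of at most $2z$ indices that meets every colliding pair.

Given $X_i$, each other string independently has a read consistent with $X_i$ with probability at most $\E[Q](\frac{1+p}2)^L\le\E[Q]M^{-\gamma}$. For large $M$, the probability that more than $\log M$ strings do so is at most $(\E[Q]M^{1-\gamma})^{\log M}$. Since $\gamma>1$, with probability $1-O(1/M)$ this happens for no $i$.

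Suppose that both good events hold. Delete every read that is consistent with some $X_i$, $i\in I$. This removes all reads of the strings in $I$, so no two remaining reads from different strings are consistent. It alters only $O(z\log M)$ clusters. Form the consensus of each component of the remaining consistency graph. Then $\hat Y$ is obtained from the result by deleting and inserting $O(z\log M)$ strings.

Thus $\hat Y$ is determined by $Y$ and by $O(z\log M)$ strings of length $L$ over a ternary alphabet. Trying all choices of these strings gives a list of size $2^{O(z\log^2M)}=2^{o(\Delta)}$. \hfill$\square$

\section{Proof of Lemma~\ref{lm:weight}}

We compare the product of degrees with a count of forests, in the spirit of the spanning tree bounds in~\cite{kostochka}. Put $t=2e^2c^2$. Let $R$ be the sum of $t^{\#\text{edges}}$ over all rooted spanning forests of the output graph.

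Order the vertices arbitrarily, and let $b_j$ be the number of earlier neighbors of $j$. If each vertex chooses either an earlier neighbor as its parent or no parent, we obtain distinct rooted forests. Hence $R\ge\prod_j(1+tb_j)$ for every order. In a uniformly random order, $b_j$ is uniform on $\{0,\dots,d_j\}$. Since $1+tb\ge\frac t2(1+b)$ for $b\ge1$, a vertex with $d_j\ge1$ satisfies
\[
\E[\log(1+tb_j)]\ge\frac12\log\frac t2+\frac{\log(d_j+1)!}{d_j+1}\ge\log(ec)+\log\frac{d_j+1}e .
\]
Summing over $j$ gives $R\ge w$.

For entries $j\ne j'$, let $\theta_{jj'}$ be the corresponding term of $\Theta$, or $0$ if either entry is short. Under $P^\circ$ and given $\mathcal U$, the entries are independent. For any value of entry $j'$, entry $j$ is adjacent to it with probability $\theta_{jj'}$. Removing leaves one at a time shows that a given forest is present with probability equal to the product of $\theta_{jj'}$ over its edges. A rooted forest is determined by its parent map, so
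\[
\E^\circ[w\mid\mathcal U]\le\E^\circ[R\mid\mathcal U]\le\prod_j\Big(1+t\sum_{j'\ne j}\theta_{jj'}\Big)\le e^{2t\Theta}.
\]

For the remaining claims, let $\Theta'\ge\Theta$ be the same sum taken over all long pairs in $[M]$. By \eqref{eq:h}, $\E[\Theta']\le M^{2-\gamma}$. Fix any $s$ pairs, and condition on the sets $U_i$ of their at most $2s$ endpoints. Pairs with no conditioned endpoint contribute at most $M^{2-\gamma}$ to the conditional mean of $\Theta'$. Pairs with one contribute at most $2s$, by \eqref{eq:h} and the definition of long. Pairs with two contribute at most $2s^2$.

Expanding $(\Theta')^s$ into products of $s$ terms, we obtain
\[
\E[(\Theta')^{s+1}]\le(M^{2-\gamma}+2s+2s^2)\,\E[(\Theta')^s].
\]
Thus $\E[(\Theta')^n]\le(M^{2-\gamma}+4n^2)^n$. With $n=\lceil\log M\rceil$, Markov's inequality gives $\Pr(\Theta'>2M^{2-\gamma}+8n^2)\le1/M$. \hfill$\square$

\section{Proof of Lemma~\ref{lm:amb}}

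Condition on the input $x$ and on all the sets $U_i$. Identify each output entry with its source in $D$, and let $\nu$ be the number of non-isolated vertices of the output graph. For distinct long indices $i,i'\in[M]$, draw an arc $i\to i'$ if $y_i$ is consistent with $x_{i'}$. These arcs do not depend on $D$. We will use repeatedly that two long entries consistent with the same input string are adjacent.

Let $\Gamma$ be the set of heads of arcs whose tails lie in $D$. Define $\Gamma_l$ in the same way, using only arcs with both ends outside $B_l$. Then $\Gamma=\Gamma_1\cup\Gamma_2\cup\Gamma_3$. Every member of $\Gamma_l\cap D$ is adjacent to the tail of its arc. Hence $|\Gamma_l\cap D|\le\nu$, and $\Gamma_l\cap D\ne\emptyset$ implies $F_l$. Put
\[
\Xi_l=\Big(|\Gamma_l|-\frac4\lambda|\Gamma_l\cap D|\Big)^+ .
\]
This variable avoids $B_l$, and
\begin{equation}\label{eq:Gamma}
|\Gamma|\le\frac{12}\lambda\nu+\Xi_1+\Xi_2+\Xi_3 .
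\end{equation}

\emph{The tail of $\Xi_l$.} We use the standard two-round exposure. Write $D=D^1\cup D^2$, where $D^1$ and $D^2$ are independent and contain each index independently with probability $\lambda$. This is possible because $(1-\lambda)^2=q_0$. Correspondingly, $\Gamma_l=\Gamma^1\cup\Gamma^2$, where $\Gamma^s$ comes from tails in $D^s$.

Given $D^1$, the variable $H=|\Gamma^1\cap D^2|$ is Binomial$(|\Gamma^1|,\lambda)$. Thus $\E[e^{-H}\mid D^1]\le e^{-\lambda|\Gamma^1|/2}$, and Markov's inequality gives
\[
\Pr\Big(|\Gamma^1|-\frac2\lambda H>\frac t2\Big)\le e^{-\lambda t/4}.
\]
We have $H\le|\Gamma_l\cap D|$, and the same argument applies to $\Gamma^2$. Therefore $\Pr(\Xi_l>t)\le2e^{-\lambda t/4}$. In addition,
\[
\Pr(\Xi_l>0)\le2\Pr(\Gamma^1\ne\emptyset)\le\frac2\lambda\Pr(H\ge1)\le\frac2\lambda\Pr(F_l).
\]
Both bounds are preserved when we average over $x$ and the sets $U_i$.

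\emph{Counting injections.} The number $m(x,\tilde Y)$ counts the injections $\phi:D\to[M]$ such that $y_i$ is consistent with $x_{\phi(i)}$ for all $i\in D$. First specify the image and the preimage, if any, of each short index. There are at most $(M+1)^{2Z}$ choices. What remains is an injection from a now fixed set $D'\subseteq D$ of long indices, with $\phi(i)=i$ or $i\to\phi(i)$ for each $i\in D'$.

Let $D^+$ be the set of members of $D$ that are tails of arcs. Two members of $D^+$ with a common head are adjacent. So the isolated members of $D^+$ have disjoint nonempty sets of heads, and $|D^+|\le\nu+|\Gamma|$. The set $\phi(D')$ contains $D'\setminus D^+$ and is contained in $D'\cup\Gamma$. It is therefore determined by its intersection with $D^+\cup\Gamma$, and it takes at most $2^{\nu+2|\Gamma|}$ values.

Fix one such image set, and one admissible injection $\phi_0$ from $D'$ onto it. For any other admissible $\phi$ with this image, the entries $i$ and $\phi_0^{-1}(\phi(i))$ are both consistent with $x_{\phi(i)}$. They are thus equal or adjacent. Hence there are at most $\prod_j(1+d_j)$ such $\phi$. Combining these counts with \eqref{eq:Gamma} gives
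\[
m(x,\tilde Y)\le(M+1)^{2Z}\,4^{\Xi_1+\Xi_2+\Xi_3}\,2^{(1+24/\lambda)\nu}\prod_j(1+d_j)=(M+1)^{2Z}\,4^{\Xi_1+\Xi_2+\Xi_3}\,w(\tilde Y),
\]
as required. \hfill$\square$

\end{document}
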